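# Sharp Excess Risk Bounds for Stochastic Gradient Flow in Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much estimation risk mini-batching adds to gradient flow for least squares. Ali, Dobriban and Tibshirani (2020) bounded the excess risk of stochastic gradient flow at time $t$ over ridge regression with $\lambda=1/t$. We prove a bound that removes a factor of the sample size, does not depend on the condition number, and holds up to the stability threshold for the step size. For every sample covariance matrix, coefficient vector and noise level, its mini-batching terms are attained by some design, up to absolute constants and a constant rescaling of time. Under an isotropic prior we obtain two-sided bounds for each individual design, and these show when the optimally stopped flow matches optimally tuned ridge. We prove the same bounds, with different constants, for discrete-time stochastic gradient descent.

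## 1. Introduction

Stopping an optimization algorithm early is a cheap substitute for penalization. For gradient flow on least squares, the substitution is always safe: the risk at time $t$ is at most 1.6862 times that of ridge regression with $\lambda=1/t$, whatever the design (Ali et al., 2019).

Mini-batching adds variance. Ali, Dobriban and Tibshirani (2020), henceforth ADT, studied it through a diffusion called stochastic gradient flow. Their main result (their Theorem 3) bounds the excess risk over ridge by $0.6862$ times the ridge variance, plus terms due to mini-batching. These terms carry a factor of the sample size $n$, and the admissible step sizes shrink with $n$ and with the smallest nonzero eigenvalue of the sample covariance matrix.

In this paper, we find the correct size of the mini-batching terms. The difficulty is that gradient noise can move error from directions that are fit quickly into directions that are fit slowly. The amount moved depends on the individual rows of the design, and we characterize how large it can be.

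**Summary of Contributions.**

- We bound the excess risk over ridge for any design, coefficient vector and time, and any step size below the stability threshold (Theorem 2).
- We give a matching lower bound for every covariance matrix and coefficient vector (Theorem 3).
- Under an isotropic prior, we identify the mini-batching variance to leading order on every design, and the optimally stopped risk up to an absolute constant (Theorems 4 and 5).
- We extend the bounds to stochastic gradient descent (SGD) itself, which the risk bounds of ADT do not cover (Theorem 6).

**Outline.** Section 2 sets up the flow and its second moments. Section 3 contains the risk bounds, and Section 4 treats the coefficients. Examples follow in Section 5 and open questions in Section 6. The longer proofs are in the supplement.

**Related Work.** *Implicit Regularization.* Zou et al. (2021) compared single-pass SGD with ridge, and Wu et al. (2025) compared both with gradient descent. These results concern prediction risk under random designs.

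*Stochastic Gradient Descent.* Lin and Rosasco (2017) and Pillaud-Vivien et al. (2018) analyzed multi-pass SGD under source and capacity conditions. Zou et al. (2022) bounded its fluctuation around gradient descent from above, with logarithmic factors, for interpolating sub-Gaussian designs. Chen et al. (2026) gave two-sided bounds in a sketched power-law model. For noiseless problems, Berthier et al. (2020) and Varre et al. (2021) obtained rates governed by regularity conditions on the target and on the feature vectors. Dereziński and Dong (2026) proved the optimal worst-case rate for the loss without such conditions, but the loss controls estimation error only through the smallest eigenvalue. We assume only a bound on the row norms, and our lower bound applies to each spectrum and target.

*Stochastic Differential Equations.* Paquette et al. (2022) derived exact high-dimensional risk curves for designs that satisfy a delocalization condition. Schertzer and Pillaud-Vivien (2024) studied the same diffusion as we do, with step sizes of the same order. Their convergence rates involve either the smallest eigenvalue or feature regularity.

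*Tools.* The second-moment recursion we use is standard (Jain et al., 2017; Zou et al., 2022), and the upper bound in Lemma 3 adapts an argument from that literature. The majorization step in Lemma 2 goes back to Bapat and Sunder (1985) and Bapat (1987); see Buchholz (2001) for a related trace inequality. We include its short proof.

## 2. Preliminaries

### 2.1 Least Squares and Stochastic Gradient Flow

Let $y\in\mathbb R^n$, and let $X\in\mathbb R^{n\times p}$ be nonzero, with rows $x_i$. Write $\Sigma=X^TX/n$ and $K=XX^T/n$. With step size $\epsilon$, and mini-batches $\mathcal I_k$ of size $m$ drawn with replacement, SGD is
$$\beta^{(k)}=\beta^{(k-1)}+\frac{\epsilon}{m}\sum_{i\in\mathcal I_k}(y_i-x_i^T\beta^{(k-1)})x_i,\qquad \beta^{(0)}=0 .$$
Put $\gamma=\epsilon/m$ and $Q(\beta)=\gamma\,\mathrm{Cov}_i[(y_i-x_i^T\beta)x_i]$, where $i$ is uniform on $\{1,\dots,n\}$. Stochastic gradient flow $\hat\beta^{\rm sgf}(t)$ is the solution (ADT, Lemma 2) of
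$$d\beta(t)=\tfrac1nX^T(y-X\beta(t))\,dt+Q(\beta(t))^{1/2}\,dW(t),\qquad\beta(0)=0 .$$
Dropping the Brownian term gives gradient flow $\hat\beta^{\rm gf}(t)$. The ridge estimate is $\hat\beta^{\rm ridge}(\lambda)=(X^TX+n\lambda I)^{-1}X^Ty$.

Let $R\ge\max_i\|x_i\|_2$, and set
$$\rho=\epsilon R^2/m,\qquad \kappa=2-\rho .$$
We assume $\rho<2$ throughout. Section 5 shows that the constant 2 cannot be increased.

### 2.2 Basic Properties of the Second Moments

For symmetric $C$, let
$$\mathcal G(C)=\frac1n\sum_{i=1}^n(x_ix_i^T-\Sigma)\,C\,(x_ix_i^T-\Sigma),$$
and let $U(t)$ solve $\dot U=-\Sigma U-U\Sigma+\gamma\mathcal G(U)$ with $U(0)=I$.

**Lemma 1.** *Given $y$, the mean of $\hat\beta^{\rm sgf}(t)$ is $\hat\beta^{\rm gf}(t)$, and $V(t;y)=\operatorname{tr}\mathrm{Cov}(\hat\beta^{\rm sgf}(t)\mid y)$ is a nonnegative quadratic form in $y$. Moreover, $V(t;X\beta)=\beta^T(U(t)-e^{-2t\Sigma})\beta$.*

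In general $U(t)$ does not commute with $\Sigma$. Its eigenvalues are nevertheless controlled by those of $\Sigma$. Below, $(\cdot)_+$ is the positive part of a symmetric matrix.

**Lemma 2.** *Let $g(s)=(2-\rho)s+\gamma s^2$. For all $c\ge0$,*
$$\operatorname{tr}(U(t)-cI)_+\le\operatorname{tr}(e^{-tg(\Sigma)}-cI)_+ .$$
*If each row of $X$ is zero or $\pm R$ times a coordinate vector, then $U(t)=e^{-tg(\Sigma)}$, for any value of $\rho$.*

## 3. Statistical Risk Bounds

### 3.1 Measures of Risk and Notation

The design is fixed, and $y=X\beta_0+\eta$, where $\eta$ has mean zero and covariance $\sigma^2I$. The risk is $\mathrm{Risk}(\hat\beta;\beta_0)=\mathbb E\|\hat\beta-\beta_0\|_2^2$, with expectation over $\eta$ and the algorithm. We write $\mathrm{Var}(\hat\beta)=\operatorname{tr}\mathrm{Cov}(\hat\beta)$. By Lemma 1,
$$\mathrm{Risk}(\hat\beta^{\rm sgf}(t);\beta_0)=\mathrm{Risk}(\hat\beta^{\rm gf}(t);\beta_0)+V_{\rm noise}(t)+V_{\rm sig}(t),\tag{1}$$
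where $V_{\rm noise}(t)=\mathbb E\,V(t;\eta)$ and $V_{\rm sig}(t)=V(t;X\beta_0)$.

Let $s_1\le\dots\le s_d=L$ be the nonzero eigenvalues of $\Sigma$, in *increasing* order, with orthonormal eigenvectors $v_j$. Define the leverages, degrees of freedom and number of epochs by
$$h_i(t)=(I-e^{-2tK})_{ii},\quad h(t)=\max_ih_i(t),\quad \mathrm{df}(t)=\sum_{j=1}^d(1-e^{-2ts_j}),\quad N(t)=\frac{mt}{n\epsilon}.$$
Note that $h(t)\le1$ and $\sum_ih_i(t)=\mathrm{df}(t)$. Next, let
$$b_j=(v_j^T\beta_0)^2\min\{1,ts_j\},\qquad B_j=b_1+\dots+b_j,\qquad M_l=s_1+\dots+s_l .$$
Our central quantity is, for $a>0$,
$$\Lambda_a(t)=\max_{1\le j,l\le d}\;e^{-ats_l}\,\min\Big\{1,\frac{M_l}{s_j}\Big\}\,B_j .\tag{2}$$
Informally, $B_j$ is the signal that the flow has acted on in the $j$ flattest directions. The middle factor limits how much of it can move into the $l$ flattest directions, and the exponential is the share that remains there at time $t$.

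### 3.2 Risk Bounds

We start with the noise term in (1), which we can bound from both sides on every design.

**Lemma 3.** *For any $X$ and $t>0$,*
$$\Big(1-\frac1n\Big)\frac{\gamma\sigma^2}{2}\,\mathrm{df}(t)-2\rho\,\mathrm{Var}(\hat\beta^{\rm gf}(t))\;\le\;V_{\rm noise}(t)\;\le\;\frac{\gamma\sigma^2}{\kappa}\,\mathrm{df}(t).$$

Most of the work goes into the signal term.

**Lemma 4.** *For any $X$, $\beta_0$ and $t>0$,*
$$V_{\rm sig}(t)\le\frac1\kappa\min\Big\{215\,\rho\,\Lambda_{\kappa/6}(t),\ \frac{3h(t)B_d}{N(t)}\Big\}.$$

We also need the known comparison for gradient flow.

**Theorem 1** (Ali et al., 2019; see ADT, Theorem 1). *The squared bias of $\hat\beta^{\rm gf}(t)$ is at most that of $\hat\beta^{\rm ridge}(1/t)$, and $\mathrm{Var}(\hat\beta^{\rm gf}(t))\le1.6862\,\mathrm{Var}(\hat\beta^{\rm ridge}(1/t))$.*

Our main result follows.

**Theorem 2.** *Fix any $X$ and $\beta_0$, and let $\epsilon<2m/R^2$. For all $t>0$,*
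$$\mathrm{Risk}(\hat\beta^{\rm sgf}(t);\beta_0)-\mathrm{Risk}(\hat\beta^{\rm ridge}(1/t);\beta_0)\le0.6862\,\mathrm{Var}(\hat\beta^{\rm ridge}(1/t))+\Delta(t),$$
*where*
$$\Delta(t)=\frac1\kappa\left[\frac{\epsilon\sigma^2}{m}\,\mathrm{df}(t)+\min\Big\{215\,\rho\,\Lambda_{\kappa/6}(t),\ \frac{3h(t)B_d}{N(t)}\Big\}\right].$$

*Proof.* Apply Theorem 1, Lemma 3 and Lemma 4 to the three terms in (1). ∎

**Remark 1.** Take $p\ge n$. In place of $\Delta(t)$, ADT have $\gamma n\sum_j\mathbb E\nu_j(t)$, where
$$\nu_j(t)=\frac{\|y\|_2^2}{n}\int_0^ts_je^{-u\tau-2s_j(t-\tau)}d\tau\quad\text{and}\quad 0<u\le s_1/n .$$
For $t\le n/s_1$, their term is therefore at least
$$\frac{n\gamma}{2e}\,\big(\sigma^2+\beta_0^T\Sigma\beta_0\big)\,\mathrm{df}(t).$$
When $\rho\le1$, our noise term is smaller by a factor of order $n$. Our signal term is at most a constant times theirs, multiplied by $h(t)/\mathrm{df}(t)$ and by $B_d/(t\beta_0^T\Sigma\beta_0)$. Both ratios are at most one, and the first is $1/n$ when the leverages are equal. ADT also require $\epsilon^2<ms_1/(n^3\max_j(\Sigma^2)_{jj})$.

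If $X$ has rank $n$ and $t\gg1/s_1$, the mini-batching variance is exponentially small. In that range, the bound of Schertzer and Pillaud-Vivien (2024) is the better one.

**Remark 2.** The second branch of the minimum gives $V_{\rm sig}\le3\|\beta_0\|_2^2/(\kappa N)$ after $N$ epochs, on any design and with no logarithmic factor.

### 3.3 Lower Bounds

**Theorem 3.** *Fix a nonzero $\Sigma\succeq0$, a radius with $R^2\ge2\operatorname{tr}\Sigma$, and any $\beta_0$, $\sigma$ and $t>0$. For arbitrarily large $n$, there is a design with $X^TX/n=\Sigma$ and $\max_i\|x_i\|_2\le R$ such that*
$$V_{\rm noise}(t)+V_{\rm sig}(t)\ge\frac{\gamma\sigma^2}{3}\,\mathrm{df}(t)+\frac{\rho}{150}\,\Lambda_2(t).$$

To compare this with Theorem 2, let $\rho\le1$ and $F(t)=\gamma\sigma^2\mathrm{df}(t)+\rho\Lambda_2(t)$. From the definitions, $\mathrm{df}(t)\le12\,\mathrm{df}(t/12)$ and $\Lambda_{\kappa/6}(t)\le12\,\Lambda_2(t/12)$. Hence, for absolute constants $c,C>0$,
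$$c\,F(t)\;\le\;\sup_X\Big[\mathrm{Risk}(\hat\beta^{\rm sgf}(t);\beta_0)-\mathrm{Risk}(\hat\beta^{\rm gf}(t);\beta_0)\Big]\;\le\;C\,F(t/12).\tag{3}$$
The supremum is over designs of any size with covariance $\Sigma$ and row norms at most $R$. Thus no bound on the mini-batching variance that sees the design only through $\Sigma$ and $R$ can improve on ours, except in the constants of (3).

### 3.4 Bayes Risk Bounds

Now let $\beta_0$ be independent of $\eta$, with mean zero and covariance $(r^2/p)I$. Write $\mathrm{Risk}(\hat\beta)$ for the risk averaged over $\beta_0$. In this setting the ridge bias absorbs the signal term, and no supremum over designs is needed.

**Theorem 4.** *Let $\rho\le1$. For any $X$ and $t>0$,*
$$\mathrm{Risk}(\hat\beta^{\rm sgf}(t))\le1.6862\,\mathrm{Risk}(\hat\beta^{\rm ridge}(1/t))+\frac{\gamma\sigma^2}{\kappa}\mathrm{df}(t),\tag{4}$$
*and*
$$\Big|\mathrm{Risk}(\hat\beta^{\rm sgf}(t))-\mathrm{Risk}(\hat\beta^{\rm gf}(t))-\frac{\gamma\sigma^2}{2}\mathrm{df}(t)\Big|\le3.4\rho\,\mathrm{Risk}(\hat\beta^{\rm ridge}(1/t))+\max\Big\{\rho,\frac1n\Big\}\frac{\gamma\sigma^2}{2}\mathrm{df}(t).\tag{5}$$

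*Proof.* The averaged squared biases of gradient flow and ridge are $(r^2/p)\operatorname{tr}e^{-2t\Sigma}$ and $(r^2/p)\operatorname{tr}(I+t\Sigma)^{-2}$. Lemma 1, and Lemma 2 with $c=0$, give
$$0\le\mathbb E\,V_{\rm sig}(t)\le\frac{r^2}{p}\operatorname{tr}\big(e^{-\kappa t\Sigma}-e^{-2t\Sigma}\big).$$
For $x\ge0$ we have $e^{-\kappa x}\le e^{-x}\le(4/e)(1+x)^{-2}$. Since $4/e<1.6862$, (4) follows from (1), Theorem 1 and Lemma 3.

For the upper side of (5), use $e^{-\kappa x}-e^{-2x}\le\rho xe^{-x}\le3\rho(1+x)^{-2}$ and $1/\kappa-1/2\le\rho/2$. For the lower side, use Lemma 3, Theorem 1 and $2\cdot1.6862<3.4$. ∎

**Remark 3.** The quantity $\mathrm{Risk}(\hat\beta^{\rm gf}(t))+\gamma\sigma^2\mathrm{df}(t)/2$ is the exact risk of the diffusion with constant covariance $Q\equiv\gamma\sigma^2\Sigma$. ADT showed that the constant and non-constant covariance processes can behave differently, and left a full comparison open. Display (5) compares their Bayes risks on every design, uniformly in time.

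For $r,\sigma>0$, ridge with $\lambda^*=\sigma^2p/(nr^2)$ minimizes the Bayes risk among linear estimators. Call its risk $\mathcal R^*$.

**Theorem 5.** *Let $\rho\le1$ and $n\ge2$. For any $X$,*
$$\max\Big\{\mathcal R^*,\ \min\Big\{r^2,\frac{\epsilon\sigma^2p}{8m}\Big\}\Big\}\le\inf_{t\ge0}\mathrm{Risk}(\hat\beta^{\rm sgf}(t))\le1.6862\,\mathcal R^*+\min\Big\{r^2,\frac{\epsilon\sigma^2p}{m}\Big\}.$$

*Proof.* For the upper bound, either take $t=0$, where the risk is $r^2$, or take $t=1/\lambda^*$ in (4).

Gradient flow is linear in $y$, so by (1) the risk is at least $\mathcal R^*$. Lemma 3 gives $2\,\mathrm{Var}(\hat\beta^{\rm gf}(t))+V_{\rm noise}(t)\ge\gamma\sigma^2\mathrm{df}(t)/4$. Therefore
$$\mathrm{Risk}(\hat\beta^{\rm sgf}(t))\ge\frac{r^2}{p}\big(p-\mathrm{df}(t)\big)+\frac{\gamma\sigma^2}{8}\mathrm{df}(t)\ge\min\Big\{r^2,\frac{\gamma\sigma^2p}{8}\Big\}.\qquad∎$$

**Remark 4.** Suppose ridge improves substantially on the zero estimate, so that $r^2\gg\mathcal R^*$. Then the optimally stopped flow is within a constant factor of ridge if and only if $\epsilon/m=O(\mathcal R^*/(\sigma^2p))$.

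### 3.5 Discrete Time

**Theorem 6.** *Consider SGD at time $t=k\epsilon$. Assume $\epsilon L\le1$, redefine $\kappa=2-\rho-\epsilon L$, and assume $\kappa>0$. Replace gradient flow by gradient descent. Replace $e^{-2ts}$ by $(1-\epsilon s)^{2k}$ in $h_i$, in $\mathrm{df}$, and in the term $\Lambda_2$ of Theorem 3. Then:*

- *Lemma 3 holds with $4\rho$ in place of $2\rho$, and Lemma 4 and Theorem 3 hold as stated.*
- *Theorem 2 holds with $3$ in place of $0.6862$.*
- *If $\kappa\ge1$, then (4) holds with $4$ in place of $1.6862$, and Theorem 5 holds with $6$ and $16$ in place of $1.6862$ and $8$.*

## 4. Coefficient Bounds

The same variance estimate improves the coefficient bound in Theorem 4 of ADT.

**Theorem 7.** *Under the conditions of Theorem 2,*
$$\mathbb E\|\hat\beta^{\rm sgf}(t)-\hat\beta^{\rm ridge}(1/t)\|_2^2\le0.09\,\mathbb E\|\hat\beta^{\rm ridge}(1/t)\|_2^2+\Delta(t).$$

*Proof.* By Lemma 1, the left side equals $\mathbb E\|\hat\beta^{\rm gf}(t)-\hat\beta^{\rm ridge}(1/t)\|_2^2+V_{\rm noise}(t)+V_{\rm sig}(t)$. Lemma 7 of ADT bounds the first term by $0.2985^2\,\mathbb E\|\hat\beta^{\rm ridge}(1/t)\|_2^2$. Lemmas 3 and 4 bound the others. ∎

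## 5. Examples

*Two scales.* Let $t\ge1$, $\Sigma=\operatorname{diag}(1/t,1)$, $\beta_0=(0,1)$, $\sigma=0$ and $R=2$. The ridge risk is $(1+t)^{-2}$. Taking $l=1$ and $j=2$ in (2) gives $\Lambda_2(t)\ge e^{-2}/t$. By Theorem 3, the risk of the flow can be of order $\rho t$ times that of ridge. So (4) has no analog for fixed $\beta_0$, and a signal term is needed in Theorem 2.

*Orthogonal rows.* Let $n=p$, $X=\sqrt{ns}\,I$ and $R^2=ns$. Lemmas 1 and 2 give
$$V_{\rm sig}(t)=\|\beta_0\|_2^2\,e^{-2ts}\big(e^{\gamma(n-1)s^2t}-1\big).$$
At $t=1/s$ this is at least $e^{-2}(1-1/n)\|\beta_0\|_2^2/N(t)$. The order $1/N$ in Remark 2 is therefore attained.

*Large steps.* Let $p=1$, with one row equal to $R$ and the others zero, so that $s_1=R^2/n$. Then $g(s_1)=(2-\rho+\rho/n)s_1$. If $\rho>2$ and $n$ is large, this is negative, and the risk grows exponentially in $t$ whenever $\beta_0\neq0$.

## 6. Discussion

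Mini-batching adds two terms to the risk of gradient flow. The noise term is $\epsilon\sigma^2\mathrm{df}(t)/(2m)$ on every design, up to the corrections in Lemma 3. The worst case of the signal term is given by (2).

We have not optimized the constants in (3), including the time factor 12. For fixed $\beta_0$, our lower bound uses designs with many rows, and the worst case at a prescribed $n$ remains open. So does the corresponding question for out-of-sample risk.

## References

- Ali, A., Dobriban, E., Tibshirani, R. J. (2020). The implicit regularization of stochastic gradient flow for least squares. *ICML*.
- Ali, A., Kolter, J. Z., Tibshirani, R. J. (2019). A continuous-time view of early stopping for least squares. *AISTATS*.
- Bapat, R. B. (1987). Majorization and singular values. *Linear and Multilinear Algebra* 21.
- Bapat, R. B., Sunder, V. S. (1985). On majorization and Schur products. *Linear Algebra Appl.* 72.
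- Berthier, R., Bach, F., Gaillard, P. (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*.
- Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319.
- Chen, Z., Zhou, Z., Zhou, D.-X. (2026). Scaling laws for dynamic mini-batch SGD in sketched linear regression. arXiv:2605.24316.
- Dereziński, M., Dong, X. (2026). How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.
- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., Pillutla, V. K., Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*.
- Lin, J., Rosasco, L. (2017). Optimal rates for multi-pass stochastic gradient methods. *JMLR* 18.
- Paquette, C., Paquette, E., Adlam, B., Pennington, J. (2022). Homogenization of SGD in high-dimensions. arXiv:2205.07069.
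- Pillaud-Vivien, L., Rudi, A., Bach, F. (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*.
- Schertzer, A., Pillaud-Vivien, L. (2024). Stochastic differential equations models for least-squares stochastic gradient descent. arXiv:2407.02322.
- Varre, A., Pillaud-Vivien, L., Flammarion, N. (2021). Last iterate convergence of SGD for least-squares in the interpolation regime. *NeurIPS*.
- Wu, J., Bartlett, P., Kakade, S., Lee, J., Yu, B. (2025). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
- Zou, D., Wu, J., Braverman, V., Gu, Q., Foster, D., Kakade, S. (2021). The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*.
- Zou, D., Wu, J., Braverman, V., Gu, Q., Kakade, S. (2022). Risk bounds of multi-pass SGD for least squares in the interpolation regime. *NeurIPS*.

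# Supplementary Material

## S.1 Setup and Proof of Lemma 1

We treat the flow and SGD together. Fix $\gamma$ and $t$. Let $\delta=t/k$ for an integer $k\ge1$, and assume
$$\delta L\le1,\qquad\kappa:=2-\rho-\delta L>0 .$$
Then $\kappa\delta L\le(2-\delta L)\delta L\le1$. Write $\langle C,D\rangle=\operatorname{tr}(CD)$, and set
$$A=I-\delta\Sigma,\qquad\tilde A=I-\delta K,\qquad\Phi(C)=ACA+\delta\gamma\,\mathcal G(C),\qquad U_u=\Phi^u(I).$$
Both $\mathcal G$ and $\Phi$ are self-adjoint and preserve the semidefinite order. In the supplement, $h_i=(I-\tilde A^{2k})_{ii}$, $h=\max_ih_i$ and $\mathrm{df}=\sum_ih_i=\operatorname{tr}(I-A^{2k})$.

Consider the recursion, started at zero,
$$\bar\beta_{u+1}=\bar\beta_u+\tfrac\delta nX^T(y-X\bar\beta_u),\qquad C_{u+1}=\Phi(C_u)+\delta Q(\bar\beta_u).\tag{S.1}$$
If a random vector $\beta$ has mean $\bar\beta$ and covariance $C$, expanding the square gives $\mathbb EQ(\beta)=Q(\bar\beta)+\gamma\mathcal G(C)$. By the law of total covariance, (S.1) with $\delta=\epsilon$ therefore gives the mean and covariance of SGD, conditionally on $y$.

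The coefficients of the diffusion grow at most linearly, so its moments are finite. By Itô's formula, its mean is $\hat\beta^{\rm gf}$ and its covariance solves
$$\dot C=-\Sigma C-C\Sigma+\gamma\mathcal G(C)+Q(\hat\beta^{\rm gf}).$$
Up to the term $\delta^2\Sigma C_u\Sigma$, (S.1) is Euler's method for these equations. So as $k\to\infty$ with $\gamma$ and $t$ fixed, $\bar\beta_k\to\hat\beta^{\rm gf}(t)$, $C_k\to C(t)$ and $U_k\to U(t)$. **It suffices to prove each bound for (S.1).** Taking $\delta=\epsilon$ gives the statement for SGD, and letting $\delta\to0$ gives the statement for the flow.

Unrolling (S.1) and using self-adjointness,
$$\operatorname{tr}C_k=\delta\sum_{u<k}\langle U_{k-1-u},Q(\bar\beta_u)\rangle,\qquad y-X\bar\beta_u=\tilde A^uy.\tag{S.2}$$
This is a nonnegative quadratic form in $y$. If $y=X\beta$, then $Q(\bar\beta_u)=\gamma\mathcal G(A^u\beta\beta^TA^u)$. By induction, $C_u+A^u\beta\beta^TA^u=\Phi^u(\beta\beta^T)$. Taking traces gives $\operatorname{tr}C_k=\beta^T(U_k-A^{2k})\beta$, which proves Lemma 1. ∎

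We record some facts for later use. Let $g_\delta(s)=(2-\rho-\delta s+\gamma s)s$, so that $g_\delta(s)\ge\kappa s$ on $[0,L]$. Since
$$\mathcal G(C)=\frac1n\sum_i(x_i^TCx_i)x_ix_i^T-\Sigma C\Sigma,$$
we have $0\preceq\Phi(I)\preceq I-\delta g_\delta(\Sigma)\preceq I-\kappa\delta\Sigma$. Together with $\Phi(C)\succeq ACA$ for $C\succeq0$, this gives
$$A^{2u}\preceq U_u\preceq I,\qquad U_{u+1}\preceq U_u,\qquad\kappa\delta\langle\Sigma,D\rangle\le\operatorname{tr}D-\operatorname{tr}\Phi(D)\ \text{ for }D\succeq0 .\tag{S.3}$$
Also, for $0\le s\le L$,
$$\delta s\sum_{u<k}(1-\delta s)^{2u}=\frac{1-(1-\delta s)^{2k}}{2-\delta s}\le\min\{1,ts\}.\tag{S.4}$$
In particular, $\tilde h_i:=\frac\delta n\sum_{u<k}x_i^TA^{2u}x_i=\delta\sum_{u<k}(K\tilde A^{2u})_{ii}$ satisfies
$$h_i/2\le\tilde h_i\le h_i/(2-\delta L).\tag{S.5}$$

## S.2 Proof of Lemma 2

Let $\mu_1\ge\dots\ge\mu_p\ge0$ be the eigenvalues of $I-\delta g_\delta(\Sigma)$. Let $P$ and $P'$ be orthogonal projections of ranks $q$ and $q'$. Positivity, self-adjointness and Ky Fan's maximum principle give
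$$\langle P,\Phi(P')\rangle\le\min\{\langle P,\Phi(I)\rangle,\langle\Phi(I),P'\rangle\}\le\sum_{j\le\min\{q,q'\}}\mu_j .$$
Let $D\succeq0$ have eigenvalues $\nu_1\ge\dots\ge\nu_p$, and put $\nu_{p+1}=0$. Then $D=\sum_{q'}(\nu_{q'}-\nu_{q'+1})P_{q'}$, where $P_{q'}$ is a projection of rank $q'$. Hence $\langle P,\Phi(D)\rangle\le\sum_{j\le q}\mu_j\nu_j$.

If the partial sums of $(\nu_j)$ are at most those of $(\mu_j^u)$, summation by parts bounds the last sum by $\sum_{j\le q}\mu_j^{u+1}$. By induction on $u$, the $q$ largest eigenvalues of $U_u$ sum to at most $\sum_{j\le q}\mu_j^u$. Subtracting $qc$ and maximizing over $0\le q\le p$,
$$\operatorname{tr}(U_u-cI)_+\le\operatorname{tr}\big((I-\delta g_\delta(\Sigma))^u-cI\big)_+\le\operatorname{tr}\big((I-\kappa\delta\Sigma)^u-cI\big)_+ .\tag{S.6}$$
The first inequality, with $u=k\to\infty$, is the claim.

For the designs in the second statement, $\Sigma$ is diagonal and $\mathcal G(C)=(R^2\Sigma-\Sigma^2)C$ for diagonal $C$. So $e^{-tg(\Sigma)}$ solves the equation defining $U$. ∎

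## S.3 Proof of Lemma 3

For $y=\eta$, the residual at step $u$ has covariance $\sigma^2\tilde A^{2u}$. Thus
$$0\preceq\mathbb EQ(\bar\beta_u)=\frac{\gamma\sigma^2}{n}\Big[\sum_i(\tilde A^{2u})_{ii}\,x_ix_i^T-\Sigma A^{2u}\Big]\preceq\gamma\sigma^2\Sigma .$$
By (S.2) and (S.3),
$$V_{\rm noise}\le\gamma\sigma^2\delta\sum_{u<k}\langle\Sigma,U_u\rangle\le\frac{\gamma\sigma^2}\kappa(p-\operatorname{tr}U_k)\le\frac{\gamma\sigma^2}{\kappa}\,\mathrm{df}.$$

For the lower bound, first replace $U_{k-1-u}$ by $A^{2(k-1-u)}$ in (S.2). Then use $(\tilde A^{2u})_{ii}\ge1-h_i$ and $\Sigma A^{2u}\preceq\Sigma$. With (S.5), this gives
$$V_{\rm noise}\ge\gamma\sigma^2\sum_i\Big(1-\frac1n-h_i\Big)\tilde h_i\ge\Big(1-\frac1n\Big)\frac{\gamma\sigma^2}2\mathrm{df}-\frac{\gamma\sigma^2}{2-\delta L}\sum_ih_i^2 .$$
The matrix $I-\tilde A^{2k}$ vanishes on the null space of $K$. So Cauchy–Schwarz yields
$$h_i^2\le K_{ii}\,\big(K^+(I-\tilde A^{2k})^2\big)_{ii}\le\frac{4R^2}n\big(K^+(I-\tilde A^k)^2\big)_{ii}.$$
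Since $\mathrm{Var}(\bar\beta_k)=(\sigma^2/n)\operatorname{tr}[K^+(I-\tilde A^k)^2]$, the subtracted term is at most $4\rho\,\mathrm{Var}(\bar\beta_k)/(2-\delta L)$. ∎

## S.4 Proof of Lemma 4

Write $r_{i,u}=x_i^TA^u\beta_0$. A covariance is at most the corresponding second moment, so (S.2) gives
$$V_{\rm sig}\le\frac{\gamma\delta}{n}\sum_{u<k}\sum_ir_{i,u}^2\;x_i^TU_{k-1-u}x_i .\tag{S.7}$$
The next two lemmas limit how much each factor in (S.7) can concentrate on a small set of rows.

**Lemma S.1.** *Let $J\ge0$ be an integer. Put $\omega_l=(1-\kappa\delta s_l)^J$ for $l\le d$, and $\omega_{d+1}=0$. For every $\mathcal S\subseteq\{1,\dots,n\}$,*
$$\frac1n\sum_{i\in\mathcal S}x_i^TU_{2J}x_i\le\frac6\kappa\sum_{l=1}^d(\omega_l-\omega_{l+1})\min\Big\{\frac{R^2|\mathcal S|}n,M_l\Big\}.$$

*Proof.* Fix $c\in[0,1]$. Let $D_u=\Phi^u\big((U_J-cI)_+\big)$, and let $\bar D$ be the average of $D_0,\dots,D_J$. Applying $\Phi^u$ to $U_J\preceq cI+D_0$ gives $U_{J+u}\preceq cI+D_u$. By (S.3),
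$$U_{2J}\preceq cI+\bar D,\qquad\kappa\delta(J+1)\langle\Sigma,\bar D\rangle\le\operatorname{tr}D_0-\operatorname{tr}D_{J+1}.$$

We bound $\operatorname{tr}D_0$ by (S.6). Next, $D_{J+1}\succeq0$ and $D_{J+1}\succeq U_{2J+1}-cI\succeq A^{4J+2}-cI$. Comparing diagonal entries in an eigenbasis of $\Sigma$ shows that $\operatorname{tr}D_{J+1}\ge\operatorname{tr}(A^{4J+2}-cI)_+$. The null directions of $\Sigma$ cancel in the difference, so
$$\operatorname{tr}D_0-\operatorname{tr}D_{J+1}\le\sum_{l:\,\omega_l>c}\big[\omega_l-(1-\delta s_l)^{4J+2}\big]\le(4J+2)\,\delta\sum_{l:\,\omega_l>c}\omega_ls_l .$$
The last step uses $\omega_l-x\le\omega_l(1-x)$ for $x\ge0$, and Bernoulli's inequality. For nonempty $\mathcal S$ and $z=R^2|\mathcal S|/n$, we conclude that
$$\frac1n\sum_{i\in\mathcal S}x_i^TU_{2J}x_i\le cz+\langle\Sigma,\bar D\rangle\le cz+\frac4\kappa\sum_{l:\,\omega_l>c}\omega_ls_l .$$

Now let $\omega(v)=\sum_l(\omega_l-\omega_{l+1})\mathbf 1\{v\le M_l\}$ for $v>0$. This function is nonincreasing, and equals $\omega_l$ on $(M_l-s_l,M_l]$. Choose $c=\omega(z)$. Then both $cz$ and $\sum_{\omega_l>c}\omega_ls_l$ are at most
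$$\int_0^z\omega(v)\,dv=\sum_l(\omega_l-\omega_{l+1})\min\{z,M_l\}.$$
Finally, $1+4/\kappa\le6/\kappa$. ∎

Write $\Lambda=\Lambda_a(t)$ and $B(s)=\sum_{j:\,s_j\le s}b_j$. Taking $j=l$ in (2) shows that
$$B(s)\le e^{ats}\Lambda\quad\text{for all }s\ge0.\tag{S.8}$$

**Lemma S.2.** *Let $S_i=\delta\sum_{u<k}r_{i,u}^2$, and let $\pi(w)$ be the fraction of rows with $S_i>w$. For each $l\le d$ and $a>0$,*
$$\int_0^\infty\min\{R^2\pi(w),M_l\}\,dw\le9R^2H,\qquad\text{where }H=e^{a+ats_l}\Lambda .$$

*Proof.* Let $\theta=\max\{M_l,1/t\}$. Definition (2) gives $B(M_l)\le H$, and (S.8) gives $B(1/t)\le H$. So $B(\theta)\le H$. For $s_j>\theta$ we have $b_j=(v_j^T\beta_0)^2$ and, by (2), $B_j\le Hs_j/M_l$.

Split $\beta_0$ into its components on eigenvalues at most $\theta$ and above $\theta$. Let $S_i'$ and $S_i''$ be the corresponding versions of $S_i$, so that $S_i\le3S_i'+\frac32S_i''$. By (S.4), the average of $S_i'$ over $i$ is at most $B(\theta)\le H$.

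For $S_i''$, let $z_j=|v_j^Tx_i|$. Expand the square and sum the geometric series in $u$. With indices running over $s_j>\theta$ and $b_j>0$,
$$S_i''\le\sum_{j,j'}\frac{z_jz_{j'}\sqrt{b_jb_{j'}}}{\max\{s_j,s_{j'}\}}\le\frac H{M_l}\sum_{j,j'}z_jz_{j'}G_{jj'},\qquad G_{jj'}=\frac{\sqrt{b_jb_{j'}}}{\max\{B_j,B_{j'}\}}.$$
We bound $\|G\|_{\rm op}$ as in Hardy's inequality. Comparison with integrals gives
$$\sum_{j'\le j}b_{j'}B_{j'}^{-1/2}\le2B_j^{1/2},\qquad\sum_{j'>j}b_{j'}B_{j'}^{-3/2}\le2B_j^{-1/2}.$$
So the positive vector $f_j=(b_j/B_j)^{1/2}$ satisfies $Gf\le4f$ entrywise, and the Schur test gives $\|G\|_{\rm op}\le4$. Hence $S_i''\le4R^2H/M_l$ for every $i$.

With $w_0=6R^2H/M_l$, we now have $(S_i-w_0)_+\le3S_i'$. The integral is therefore at most
$$M_lw_0+\frac{R^2}n\sum_i(S_i-w_0)_+\le9R^2H.\qquad∎$$

**The first bound.** Take $a=\kappa/6\le1/3$ and $J=\lfloor k/3\rfloor$.

For $u<k-2J$ we have $U_{k-1-u}\preceq U_{2J}$. By the two lemmas, these terms contribute to (S.7) at most
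$$\frac\gamma n\sum_iS_i\,x_i^TU_{2J}x_i=\gamma\int_0^\infty\frac1n\sum_{i:\,S_i>w}x_i^TU_{2J}x_i\,dw\le\frac{54\rho\Lambda}{\kappa}\,e^{1/3}\sum_l(\omega_l-\omega_{l+1})e^{ats_l}.$$
Since $\delta J\ge(t-2\delta)/3$ and $\kappa\delta L\le1$, we have $\sqrt{\omega_l}\,e^{ats_l}\le e^{1/3}$. Also $\omega_l-\omega_{l+1}\le2\sqrt{\omega_l}\,(\sqrt{\omega_l}-\sqrt{\omega_{l+1}})$. By telescoping, the last sum is at most $2e^{1/3}$. The contribution is thus at most $108e^{2/3}\rho\Lambda/\kappa\le211\rho\Lambda/\kappa$.

The remaining terms have $u\ge k/3$. By $U_u\preceq I$, (S.4) and (S.8), they contribute at most
$$\rho\sum_jb_je^{-2ts_j/3}=\rho\int_0^\infty\frac{2t}3e^{-2ts/3}B(s)\,ds\le2\rho\Lambda\le\frac{4\rho\Lambda}\kappa .$$
Adding the two parts gives $V_{\rm sig}\le215\rho\Lambda/\kappa$.

**The second bound.** Let $Y=\delta\sum_{u<k}U_u$ and $T=\max_ix_i^TYx_i$, so that $\mathcal G(Y)\preceq T\Sigma$. Sum the identity $U_u=A^{2u}+\delta\gamma\sum_{w<u}A^w\mathcal G(U_{u-1-w})A^w$ over $u<k$. Using positivity of $\mathcal G$ and (S.4),
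$$Y\preceq\delta\sum_{u<k}A^{2u}+\delta\gamma\sum_{w<k}A^w\mathcal G(Y)A^w\preceq\delta\sum_{u<k}A^{2u}+\frac{\gamma T}{2-\delta L}I .$$
By (S.5), $T\le(nh+\rho T)/(2-\delta L)$. That is, $T\le nh/\kappa$.

For each $i$, the weights $\delta x_i^TU_{k-1-u}x_i$ are nondecreasing in $u$ and sum to at most $T$. So the first $u+1$ of them sum to at most $(u+1)T/k$. Summation by parts in (S.7) gives
$$V_{\rm sig}\le\frac{\gamma T}{t}\cdot\frac1n\sum_i\Big[t\,r_{i,k-1}^2+\delta\sum_{u<k}(u+1)\,|r_{i,u}-r_{i,u+1}|\,|r_{i,u}+r_{i,u+1}|\Big].$$
Averaging over $i$ diagonalizes each of the following sums in the basis $v_j$, and we obtain
$$\frac tn\sum_ir_{i,k-1}^2\le B_d,\qquad\frac\delta n\sum_{i,u}(r_{i,u}+r_{i,u+1})^2\le4B_d,\qquad\frac\delta n\sum_{i,u}(u+1)^2(r_{i,u}-r_{i,u+1})^2\le B_d .$$
The first two follow from (S.4). For the third, put $x=\delta s_j\in(0,1]$. We need $x\sum_{u<k}[(u+1)x(1-x)^u]^2\le\min\{kx,1\}$. This holds because each bracket is at most one, and because the expression summed over all $u\ge0$ equals $(1+(1-x)^2)/(2-x)^3\le1$.

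Cauchy–Schwarz now gives $V_{\rm sig}\le3\gamma TB_d/t\le3hB_d/(\kappa N(t))$. ∎

## S.5 Proof of Theorem 3

Fix a pair $(j,l)$ attaining the maximum in $\Lambda_2(t)$. Work in an eigenbasis of $\Sigma$, with signs chosen so that $\beta_0$ has nonnegative coordinates.

For $\Gamma\succeq0$ with eigendecomposition $\sum_q\nu_qe_qe_q^T$, call $\sum_q\pm\sqrt{\nu_q}\,e_q$, with independent uniform signs, a *sign vector* for $\Gamma$. It is symmetrically distributed, has second moment $\Gamma$, and has squared norm $\operatorname{tr}\Gamma$.

**The design.** For $q=0,1,\dots$, let $\theta_q=2^{-q}s_j$. Let $\beta_{[q]}$ be the component of $\beta_0$ on eigenvalues in $(\theta_q/2,\theta_q]$. With $z=\min\{M_l,s_j\}$, set
$$\Gamma=\sum_{q:\,\beta_{[q]}\ne0}\frac{\theta_q}2\,\frac{\beta_{[q]}\beta_{[q]}^T}{\|\beta_{[q]}\|_2^2},\qquad\Gamma'=\frac z{M_l}\sum_{l'\le l}s_{l'}v_{l'}v_{l'}^T .$$
Both matrices are $\preceq\Sigma$, have trace at most $s_j$, and have nonnegative entries. Let $\xi$ and $\xi'$ be independent sign vectors for them.

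Put $c^2=R^2/(4s_j)$, and choose a rational $\pi\in[s_j/(2R^2),\,s_j/R^2]$. Then $\pi\le1/2$ and $\pi c^2\le1/4$. Hence
$$\Sigma'=\frac{\Sigma-\pi c^2(\Gamma+\Gamma')}{1-\pi}$$
is positive semidefinite, with $\operatorname{tr}\Sigma'\le2\operatorname{tr}\Sigma\le R^2$.

Let $x=c(\xi+\xi')$ with probability $\pi$, and let $x$ be a sign vector for $\Sigma'$ otherwise. Then $\|x\|_2\le R$ and $\mathbb Exx^T=\Sigma$. The law of $x$ has finite support and rational weights. It is therefore the empirical law of the rows of a design, for all multiples $n$ of some integer.

**The signal term.** Let $w=A^u\beta_0$, so that $Q(\bar\beta_u)=\gamma\,\mathrm{Cov}(xx^Tw)$ when $y=X\beta_0$. In the first mixture component,
$$xx^Tw=c^2(\xi\xi^T+\xi'\xi'^T)w+c^2\zeta,\qquad\zeta=(\xi\xi'^T+\xi'\xi^T)w .$$
Under $\xi\mapsto-\xi$, the first term is even and $\zeta$ is odd. So $\zeta$ is centered and uncorrelated with the first term. The law of total covariance gives $\mathrm{Cov}(xx^Tw)\succeq\pi c^4\,\mathbb E\zeta\zeta^T$.

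With $D=A^{2k}$, we have
$$\mathbb E\,\zeta^TD\zeta=\langle D,\Gamma'\rangle\,w^T\Gamma w+\langle D,\Gamma\rangle\,w^T\Gamma'w+2w^T\Gamma D\Gamma'w\ge z(1-\delta s_l)^{2k}\,w^T\Gamma w,$$
because all entries involved are nonnegative. Moreover, $U_{k-1-u}\succeq D$ and $\pi c^4\ge R^2/(32s_j)$. So (S.2) gives
$$V_{\rm sig}\ge\frac\rho{32}\,(1-\delta s_l)^{2k}\min\Big\{1,\frac{M_l}{s_j}\Big\}\cdot\delta\sum_{u<k}\beta_0^TA^u\Gamma A^u\beta_0 .$$
Since $\beta_{[q]}^TA^u\beta_0\ge(1-\delta\theta_q)^u\|\beta_{[q]}\|_2^2$, the identity in (S.4) shows that the last factor is at least
$$\sum_q\|\beta_{[q]}\|_2^2\,\frac{1-e^{-2t\theta_q}}4\ge\frac{1-e^{-2}}4\sum_q\|\beta_{[q]}\|_2^2\min\{1,t\theta_q\}\ge\frac{1-e^{-2}}4B_j .$$
As $(1-e^{-2})/128>1/150$, this is the claimed signal term. For the fixed pair $(j,l)$ the design does not depend on $\delta$, so we may let $\delta\to0$.

**The noise term.** Replicating the rows leaves $\Sigma$, $\mathrm{df}$ and $V_{\rm sig}$ unchanged, while the variance of gradient flow or gradient descent is proportional to $1/n$. By Lemma 3, $V_{\rm noise}\ge\gamma\sigma^2\mathrm{df}/3$ once $n$ is large enough. ∎

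## S.6 Proof of Theorem 6

The first item is Sections S.3–S.5 with $\delta=\epsilon$.

For the second, note that for $0\le s\le L$,
$$(1-\epsilon s)^k\le\frac1{1+ts},\qquad1-(1-\epsilon s)^k\le\min\{1,ts\}\le\frac{2ts}{1+ts}.$$
So gradient descent has no more squared bias than ridge, and at most four times its variance. This replaces Theorem 1 in the proof of Theorem 2.

Now let $\kappa\ge1$, which implies $\rho\le1$. By (S.6), $\operatorname{tr}U_k\le\operatorname{tr}e^{-t\Sigma}$. As in the proof of Theorem 4, the Bayes risk of SGD is at most
$$\frac4e\,\mathbb E\,\mathrm{Bias}^2(\hat\beta^{\rm ridge}(1/t))+4\,\mathrm{Var}(\hat\beta^{\rm ridge}(1/t))+\frac{\gamma\sigma^2}\kappa\mathrm{df}.\tag{S.9}$$
This gives the analog of (4).

The lower bound of Theorem 5 follows as before, now from $4\,\mathrm{Var}(\bar\beta_k)+V_{\rm noise}\ge\gamma\sigma^2\mathrm{df}/4$. For the upper bound, the initial point has risk $r^2$, so it remains to find an iterate with risk at most $6\mathcal R^*+\gamma\sigma^2p$. Take $k=\lfloor1/(\epsilon\lambda^*)\rfloor$.

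If $k=0$, then $L\le1/\epsilon<\lambda^*$. Hence $\mathcal R^*=(r^2/p)\operatorname{tr}[\lambda^*(\Sigma+\lambda^*I)^{-1}]\ge r^2/2$, and the initial point suffices.

If $k\ge1$, then $\lambda^*\le1/t\le2\lambda^*$. Ridge at $1/t$ then has at most four times the squared bias of ridge at $\lambda^*$, and no more variance. Since $16/e<6$, (S.9) is at most $6\mathcal R^*+\gamma\sigma^2p$. ∎
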